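# The Exact Number of Additions Needed for Computing Derivatives

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The price of a gradient decides which methods are practical for a smooth extremal problem. Kim, Nesterov, Skokov and Cherkasskii [1] gave a reverse differentiation algorithm for which

$$t(F')\leqslant (C+\mu)\,t(F). \tag{1}$$

Here $t$ is the cost of a computation and $F'$ is the gradient of a function $F$ of $n$ variables. The constant $C$ bounds the relative cost of differentiating one basic operation. The constant $\mu$, assumed finite in [1], compares the cost of an addition and a multiplication with the cost per argument of a basic operation.

For rational functions, Baur and Strassen [2] proved such a bound both for the number of all operations and for the number of non-scalar multiplications and divisions. This article treats the third classical measure, the number $A(\cdot)$ of additions and subtractions. Multiplications, divisions and real powers are free, which corresponds to the limit $\mu\to\infty$. We prove that for all $n,k\geqslant1$

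$$\max\{A(F')\mid A(F)\leqslant k\}=nk+\frac{k(k+1)}2 . \tag{2}$$

The maximum is attained by a polynomial with rational coefficients whose program has total length polynomial in $n+k$. Thus for additions even the naive relation $A(F')=O(nA(F))$ is false: a single derivative in one variable can require $k(k+3)/2$ of them.

Equation (2) follows from a result about individual programs. Every program over these operations reduces to a graph whose edges carry exponents. We show that *for every graph without idle nodes, and for generic exponents and coefficients, the algorithm of [1] uses exactly the least possible number of additions*. The comparison is with all programs over the same operations, whether or not they use the chain rule.

These statements concern exact computation, since a difference quotient takes only $2k+2$ additions. They also exclude the pair $\exp,\log$, which would make additions unnecessary.

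A quadratic upper bound for one variable goes back, to our knowledge, to Borodin and Cook [3]. We know of no earlier lower bound for $A(F')$ that is superlinear in $n+k$. Belaga's parameter count [4] needs algebraically independent coefficients, and differentiating a polynomial creates no new ones. Nor does that count pass directly to rational coefficients, because free multiplications give infinitely many program shapes. For example, the bound obtained in [3] for rational polynomials of degree $d$ has order $\sqrt d$. Our method gives the exact value $d$ for that problem too.

The method is to treat exponents as continuous parameters. Varying them produces logarithms, and a theorem of Ax [5] lets us discard these. The closest earlier uses of such ideas are the work of Grigoriev and Karpinski [6], who applied differential algebra to additive complexity with roots, and Zilber's study of power functions [7].

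Section 2 contains the proofs. Section 3 draws consequences for the constant in (1), for polynomials, for second derivatives and for optimal control.

## 2. The number of additions in the differentiation algorithm

A *program* is a finite sequence of operations $+,-,\times,:$ and $u\mapsto u^\alpha$ (with $\alpha$ a real constant and $u>0$), applied to $x_1,\ldots,x_n$, real constants and earlier results. It is *arithmetic* if it contains no powers. It computes a tuple $G$ of functions if, on some non-empty open subset of the positive orthant, all its operations are defined and the components of $G$ are among its results. We write $A(G)$ for the least number of operations $\pm$ in such a program. Finitely many sign tests would not lower $A(G)$, since their outcomes are constant on a smaller open set.

Put $D=(x_1\partial/\partial x_1,\ldots,x_n\partial/\partial x_n)$. Then $A(DF)=A(F')$, and $D$ commutes with the substitution $x\mapsto\xi x=(\xi_1x_1,\ldots,\xi_nx_n)$.

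We use a version of the standard normal form for additive complexity (see [3, 4]). A *graph* $\Gamma$ has $n$ input nodes, followed by $k$ inner nodes, followed by one or more output nodes. Each non-input node $j$ has a set $I_j$ of earlier nodes, none of which is an output. The pairs $(i,j)$ with $i\in I_j$ are the edges. We denote their number by $E$ and put $\omega_i=\{j\mid i\in I_j\}$. The graph is *complete* if it has all permitted edges.

Given exponents $a_{ji}$ and coefficients $\sigma_j$, we define the *network*

$$\begin{gathered}
y_l=x_l\ \ (l\text{ an input}),\qquad m_j=\prod_{i\in I_j}y_i^{a_{ji}},\\
y_j=1-\sigma_j+\sigma_jm_j\ \ (j\text{ inner}),\qquad y_j=\sigma_jm_j\ \ (j\text{ an output}).
\end{gathered} \tag{3}$$

Write $\theta=(a,\sigma)$, and let $F_\theta$ be the sum of the outputs. We call $\theta$ *admissible* if it is real and all $\sigma_j\in(0,1)$. In that case all functions (3) are positive and analytic on the positive orthant.

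At the point $\mathbf 1=(1,\ldots,1)$, every $m_j$ and every non-output $y_j$ equals $1$. With principal branches, (3) therefore defines holomorphic germs at $\mathbf 1$ for *every complex* $\theta$. Their Taylor coefficients are polynomials in $\theta$ over $\mathbb Q$. The binomial series and induction on $j$ show that a coefficient of order $r$ has degree at most $2(k+1)r+1$.

**Lemma 1.** *Suppose a program with at most $K$ additions and subtractions computes a tuple $G$ of $v$ functions. Then for every $\xi$ in a non-empty open set, the germ of $G(\xi x)$ at $\mathbf 1$ is the tuple of outputs of a network with real parameters on the complete graph with $K$ inner nodes and $v$ outputs. If the program is arithmetic, the exponents are integers.*

*Proof.* Pass to a ball on which each result of the program is identically zero or nowhere zero, and take $\xi$ in it. For a non-zero result $u$ put $\hat u(x)=u(\xi x)/u(\xi)$. This normalization sends non-zero constants to $1$ and commutes with multiplication, division and powers.

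Let $w=u\pm u'$ be non-zero. If one operand is zero, $\hat w$ is the normalization of the other. Otherwise

$$\hat w=\hat u\,(1-\sigma+\sigma\hat u'/\hat u),\qquad \sigma=\pm u'(\xi)/w(\xi),$$

and we take the bracket as a new inner node. By induction, every normalized result is a monomial in the inputs and inner nodes. Each component of $G(\xi x)$ is a constant, possibly zero, times such a monomial. Finally, we add unused inner nodes if necessary and give absent edges the exponent $0$. ∎

We call a graph *proper* if it has one output, $I_j\neq\varnothing$ for all non-inputs, and $\omega_i\ne\varnothing$ for all non-outputs. Every node then lies on a path from an input to the output. On such a graph the algorithm of [1] evaluates (3) and then computes

$$p_{n+k+1}=1,\qquad p_i=\sum_{j\in\omega_i}p_j\,\frac{a_{ji}\sigma_jm_j}{y_i},\quad i=n+k,\ldots,1. \tag{4}$$

Here $p_i$ is the derivative of the output with respect to $y_i$, and $F'_\theta=(p_1,\ldots,p_n)$. Formulae (3) contain $k$ additions, and formulae (4) contain $\sum_i(|\omega_i|-1)=E-n-k$. This gives the upper bound.

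**Theorem 1.** *On a proper graph with real parameters, algorithm (3)–(4) computes $F_\theta$ and $F_\theta'$ with $E-n$ additions.*

For the lower bound we examine how a network depends on its parameters. Fix a graph and a complex $\theta$. Let $L$ be the field of meromorphic germs generated over $\mathbb C$ by all $y_j$ and $m_j$. Induction along (3) shows that $L$ is closed under partial differentiation. Let $\Lambda$ be the $\mathbb C$-span of the germs $\log y_i$ for the non-output nodes, each chosen to vanish at $\mathbf 1$.

We need the following theorem of Ax [5]. If holomorphic germs $z_1,\ldots,z_r$ at a point of $\mathbb C^n$ vanish there and are linearly independent over $\mathbb Q$, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(z_1,\ldots,z_r,e^{z_1},\ldots,e^{z_r})\geqslant r+\operatorname{rank}(\partial z_i/\partial x_l). \tag{5}$$

**Lemma 2.** *A $\mathbb C$-basis of $\Lambda$ is algebraically independent over $L$. In particular, there is a unique $L$-linear map $\pi:L+L\Lambda\to L$ with $\pi(1)=1$ and $\pi(\Lambda)=0$.*

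*Proof.* Start with the inputs and adjoin the germs $m_j$ and the inner $y_j$ in the order of their computation. At each stage, let $\tau$ be the transcendence degree of the field generated by the germs adjoined so far. Let $r$ and $d$ be the dimensions of the spans of their logarithms over $\mathbb Q$ and over $\mathbb C$. We claim that

$$\tau\leqslant n+r-d. \tag{6}$$

Initially $\tau=r=d=n$.

Adjoining $m_j$ does not change $d$, since $\log m_j=\sum_i a_{ji}\log y_i$. If $r$ is also unchanged, then $m_j$ is algebraic over the previous field and $\tau$ is unchanged. Otherwise $r$ grows by one and $\tau$ by at most one.

Adjoining $y_j$ does not change the field. If $d$ grows by one, then so does $r$. This proves (6).

At the last stage, apply (5) to a $\mathbb Q$-basis of the logarithms which contains $\log x_1,\ldots,\log x_n$. Its Jacobian has rank $n$, and the field in (5) is algebraic over $L(\Lambda)$. Hence $\operatorname{trdeg}_{\mathbb C}L(\Lambda)\geqslant r+n$. By (6), $\operatorname{trdeg}_LL(\Lambda)\geqslant d=\dim\Lambda$. ∎

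Let $Y$ be an output, and let $p_j$ be its derivative with respect to $y_j$. A recursion of the form (4) shows that $p_j\in L$. The chain rule, in the form of the perturbation formula (7) of [1], gives

$$\frac{\partial Y}{\partial a_{ji}}=p_j\sigma_jm_j\log y_i,\qquad
\frac{\partial Y}{\partial\sigma_j}=\begin{cases}p_j(m_j-1),& j\text{ inner},\\ p_jm_j,& j\text{ an output}.\end{cases} \tag{7}$$

So $\pi$ annihilates the variation of an output with respect to every exponent. The variation of $DY$ behaves differently, because for $h\in L$

$$\pi\bigl(D(h\log y_i)\bigr)=h\,D\log y_i. \tag{8}$$

Here and below $\pi$ acts on each component. The lower bound comes from this difference.

We state the argument in a form that also serves in Section 3. Take a graph $\Gamma$ and fix some of its exponents, possibly none, at integer values. Let $\theta\in\mathbb C^N$ list the remaining exponents and all the $\sigma_j$. Let $G_\theta$ be either $F_\theta$ or $DF_\theta$, and let $v$ be its number of components. Put

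$$\kappa(\theta)=\dim_{\mathbb C}\operatorname{span}\{\pi(\partial G_\theta/\partial\theta_i)\mid i=1,\ldots,N\}.$$

**Theorem 2.** *Assume that $\kappa(\theta)\geqslant b$ on a non-empty Zariski-open set $U\subset\mathbb C^N$. Let $M$ be $b$ plus the number of nodes of $\Gamma$. Then there is a non-zero polynomial $Q\in\mathbb Q[\theta]$ of degree at most $2^{O(M^3\log M)}$ such that*

$$A(G_\theta)\geqslant b-v$$

*for every admissible $\theta$ with $Q(\theta)\neq0$.*

*Proof.* We may assume that $K=b-v-1\geqslant0$. Let $H_{\theta'}$, $\theta'=(a',\sigma')$, be the tuple of outputs of the complete graph with $K$ inner nodes and $v$ outputs. Consider the set of complex parameters

$$Z=\{(\theta,\theta')\mid G_\theta=H_{\theta'}\text{ as germs at }\mathbf 1\}.$$

Comparing Taylor coefficients shows that $Z$ is an algebraic set defined over $\mathbb Q$. Let $B$ be the Zariski closure of its projection to $\mathbb C^N$.

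We first show that $B\ne\mathbb C^N$. Otherwise some irreducible component of $Z$ has dense projection. By generic smoothness, this component has a smooth point $(\theta,\theta')$ with $\theta\in U$ at which the differential of the projection is surjective. So for every $\dot\theta\in\mathbb C^N$ there is a $\dot\theta'$ such that $(\dot\theta,\dot\theta')$ is tangent to the component. Differentiating the equations of $Z$, we obtain an identity of germs

$$\sum_i\dot\theta_i\frac{\partial G_\theta}{\partial\theta_i}
=\sum_{j,i}\dot a'_{ji}\frac{\partial H_{\theta'}}{\partial a'_{ji}}
+\sum_j\dot\sigma'_j\frac{\partial H_{\theta'}}{\partial\sigma'_j}. \tag{9}$$

Join the two networks along their inputs, and apply to (9) the map $\pi$ of the joined network. By uniqueness in Lemma 2, it extends the maps $\pi$ of both parts.

By (7), the first sum on the right is annihilated. The second sum is unchanged, and it lies in the span of $K+v$ tuples that do not depend on $\dot\theta$. Hence $\kappa(\theta)\leqslant K+v=b-1$, contrary to $\theta\in U$.

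Next let $Q$ be any polynomial vanishing on $B$, and let $\theta$ be admissible with $A(G_\theta)\leqslant K$. For $\xi$ in the positive orthant, define $\theta(\xi)$ by keeping the exponents and replacing $\sigma_j$ by $\sigma_jm_j(\xi)/y_j(\xi)$ at inner nodes and by $y_j(\xi)$ at outputs. It follows from (3) that

$$G_\theta(\xi x)=G_{\theta(\xi)}(x).$$

Lemma 1 gives $\theta(\xi)\in B$ for all $\xi$ in a non-empty open set. The analytic function $Q(\theta(\xi))$ therefore vanishes on the whole orthant. At $\xi=\mathbf 1$ we get $Q(\theta)=0$.

It remains to find such a $Q\ne0$ of the stated degree. We use Binyamini's multiplicity estimate [8, Theorem 2]. Take a polynomial vector field of degree $\delta$ in $\mathbb C^\nu$ and its trajectory through a non-singular point. A polynomial of degree $d$ either vanishes identically on this trajectory, or vanishes at the point to order at most $2^{\nu+1}(d+(\nu-1)\delta)^\nu$.

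The joined network has at most $M$ nodes. Put $z_i=1/y_i$ for its non-output nodes. Along a line $x=\mathbf 1+\tau u$ we have

$$\dot\tau=1,\quad \dot y_l=u_l\ \ (l\leqslant n),\quad \dot m_j=m_j\sum_{i\in I_j}a_{ji}z_i\dot y_i,\quad \dot y_j=\sigma_j\dot m_j,\quad \dot z_i=-z_i^2\dot y_i .$$

After successive substitution this is a non-singular polynomial vector field of degree at most $2M+2$ in at most $3M+1$ variables. The same recursion expresses each component of $G_\theta-H_{\theta'}$ as a polynomial of degree at most $2M+2$ in these variables.

Thus there is an $r_0=2^{O(M\log M)}$, independent of the parameters, such that $G_\theta-H_{\theta'}$ vanishes on every line through $\mathbf 1$ once its Taylor coefficients of order at most $r_0$ vanish. So $Z$ is defined by equations of degree at most $\Delta=O(Mr_0)$ in at most $M^2$ unknowns.

We now use three standard facts about degrees [9]. By Bézout's inequality, the degrees of the components of $Z$ sum to at most $\Delta^{M^2}$. Taking the closure of a linear projection does not increase the degree. A proper irreducible subvariety lies in a hypersurface of no greater degree.

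Hence a non-zero polynomial of degree at most $\Delta^{M^2}=2^{O(M^3\log M)}$ vanishes on $B$. Since $B$ is defined over $\mathbb Q$, it can be chosen with rational coefficients. ∎

We can now show that the count in Theorem 1 is exact.

**Theorem 3.** *For every proper graph with $n$ inputs and $E$ edges there is a non-zero polynomial $Q\in\mathbb Q[\theta]$ of degree at most $2^{O(E^3\log 2E)}$ such that*

$$A(F'_\theta)=E-n$$

*for every admissible $\theta$ with $Q(\theta)\ne0$.*

*Proof.* The graph has at most $E+1$ nodes. By Theorems 1 and 2, it suffices to prove that $\kappa(\theta)\geqslant E$ on a non-empty Zariski-open set, for $G_\theta=DF_\theta$ with no exponent fixed.

Write $F=F_\theta$, assume that all $\sigma_j\ne0,1$, and put

$$s_j=\frac{\sigma_jm_j}{y_j},\qquad q_j=\frac{y_jp_j}{F},\qquad \lambda_j=D\log m_j,\qquad \eta_i=D\log y_i,\qquad P=\frac{DF}{F}.$$

At the output, $s_j=q_j=1$ and $\lambda_j=P$. At an input, $\eta_l$ is the coordinate vector $e_l$. From (3) and (4),

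$$\lambda_j=\sum_{i\in I_j}a_{ji}\eta_i,\qquad q_i=\sum_{j\in\omega_i}a_{ji}s_jq_j,$$

and at inner nodes

$$\eta_j=s_j\lambda_j,\qquad Ds_j=s_j(1-s_j)\lambda_j,\qquad \frac{m_j-1}{y_j}=\frac{s_j-\sigma_j}{\sigma_j(1-\sigma_j)}.$$

Define the *weight* of a path as the product of the exponents on its edges and of the $s_t$ at its interior nodes. Then $q_j$ is the sum of the weights of the paths from $j$ to the output. The $l$-th component of $\lambda_j$ is the sum of the weights of the paths from $l$ to $j$. These polynomials are multilinear in the $s_t$. Moreover, $q_j$ involves only $t>j$, and $\lambda_j$ only $t<j$.

By (7) and (8),

$$\pi\Bigl(\frac{\partial DF}{\partial a_{ji}}\Bigr)=F\,V_{ji},\qquad
\pi\Bigl(\frac{\partial DF}{\partial\sigma_j}\Bigr)=\frac{F\,W_j}{\sigma_j(1-\sigma_j)}\quad(j\text{ inner}),$$

where $V_{ji}=s_jq_j\eta_i$ and $W_j=F^{-1}D\bigl(Fq_j(s_j-\sigma_j)\bigr)$. Explicitly, with $t$ running over inner nodes,

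$$W_j=(s_j-\sigma_j)\Bigl(q_jP+\sum_{t>j}\frac{\partial q_j}{\partial s_t}s_t(1-s_t)\lambda_t\Bigr)+q_js_j(1-s_j)\lambda_j. \tag{10}$$

We must show that the $V_{ji}$ and $W_j$ span a space of dimension at least $E$. At first we regard them as vectors of polynomials in $k$ independent variables $s_j$.

*The vectors $V_{ji}$.* Let all $a_{ji}\ne0$. The vector $a_{ji}V_{ji}$ is a sum over the input–output paths through the edge $(i,j)$, in which a path starting at $l$ contributes its weight times $e_l$. A path is determined by its start and its set of interior nodes, so the contributions of different paths are linearly independent.

Therefore $\sum\beta_{ji}a_{ji}V_{ji}=0$ holds only if the $\beta_{ji}$ sum to zero along every input–output path. In that case their sum along a path from an input to a node $j$ depends only on $j$, because $j$ can be joined to the output. Call this sum $h_j$. Then $\beta_{ji}=h_j-h_i$, and $h$ vanishes at the inputs and at the output. The relations thus form a space of dimension at most $k$, and the $V_{ji}$ span at least $E-k$ dimensions. All of them are multilinear in $s$.

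*The vectors $W_j$.* By (10), $W_j$ has degree at most one in each $s_i$ with $i<j$. Its coefficient of $s_j^2$ is

$$c_j=q_j\frac{\partial P}{\partial s_j}+\sum_{t>j}\frac{\partial q_j}{\partial s_t}s_t(1-s_t)\frac{\partial\lambda_t}{\partial s_j}-q_j\lambda_j .$$

Consider the degree in the exponents of the edges leaving $j$. A path which starts at $j$ or passes through $j$ uses exactly one such edge. So the first two terms of $c_j$ are homogeneous of degree two, while the last has degree one. The last term is a non-zero polynomial in $(a,s)$, because the graph is proper.

Hence, on a non-empty Zariski-open set of exponents, every $c_j$ is a non-zero polynomial vector in $s$. Take a non-trivial combination $\sum\gamma_jW_j$, and let $j$ be least with $\gamma_j\ne0$. Its coefficient of $s_j^2$ is $\gamma_jc_j\ne0$, so the combination is not multilinear. The $W_j$ therefore add $k$ dimensions to the span of the $V_{ji}$, giving at least $E$ in all.

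*Return to germs.* It remains to ensure that the finitely many monomials in $s$ occurring above are linearly independent as germs in $x$. Their Taylor coefficients are polynomials in $\theta$, so this condition is Zariski-open. We exhibit one $\theta$ that satisfies it.

Put all $\sigma_j=1/2$. For each inner $j$ in turn, choose $i\in I_j$ and take $m_j=y_i^{\alpha}$, the other exponents at $j$ being zero. Inductively $y_i$ is non-constant, so its powers with $\mathbb Q$-independent exponents are algebraically independent over $\mathbb C$. We can therefore choose $\alpha$ to make $m_j$ transcendental over the field generated by the earlier $m_t$. The germs $s_j=m_j/(1+m_j)$ are then algebraically independent.

We have imposed finitely many non-empty Zariski-open conditions on $\theta$. Their intersection is non-empty, and on it $\kappa(\theta)\geqslant E$. ∎

**Remark.** The condition $Q(\theta)\ne0$ holds if the parameters are algebraically independent over $\mathbb Q$. It also holds for most points of a large rational grid. Choose each $a_{ji}$ and each $(R+1)\sigma_j$ independently and uniformly from $\{1,\ldots,R\}$. By the Schwartz–Zippel lemma, $Q(\theta)=0$ with probability at most $\deg Q/R$. Thus $O(E^3\log 2E)$ bits per parameter suffice. The resulting $F_\theta$ is a polynomial with positive rational coefficients, and repeated squaring evaluates it with $k$ additions and $O(E^4\log 2E)$ multiplications.

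The complete graph with one output is proper and has

$$E=\sum_{j=0}^k(n+j)=n+nk+\frac{k(k+1)}2$$

edges. Applying Lemma 1, Theorems 1 and 3 and the remark to it, we arrive at (2).

**Theorem 4.** *Let $n,k\geqslant1$.*

*(1) If $F$ is a function of $n$ variables with $A(F)\leqslant k$, then*

$$A(F,F')\leqslant nk+\frac{k(k+1)}2 .$$

*An arithmetic program for $F$ yields an arithmetic program for $F$ and $F'$ with this bound.*

*(2) There is a polynomial $F$ in $n$ variables, computable from positive rational constants by $k$ additions and $O((n+k)^8\log(n+k))$ multiplications, such that*

$$A(F')=nk+\frac{k(k+1)}2 .$$

*The lower bound holds for programs with arbitrary real constants and any number of multiplications, divisions and real powers.*

## 3. Applying the lower bounds to particular problems

We consider four applications of Section 2. The first returns to the setting of [1], in which every operation has a positive cost.

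### 1. The constant μ

Let an addition or subtraction cost $\rho\geqslant2$, and let every other operation cost $1$. The constants of [1] are then $\mu=2(\rho+1)$ and $C\leqslant4$, so (1) gives $t(F')\leqslant(2\rho+6)\,t(F)$.

Take the complete graph with $n=1$ and one output, so that $E=(k+1)(k+2)/2$, and choose $\theta$ as in Theorem 3. Formulae (3) cost at most $k\rho+2E$, while every program for the derivative costs at least $(E-1)\rho$. Hence

$$\frac{t(F')}{t(F)}\geqslant\frac{(E-1)\rho}{k\rho+2E}\longrightarrow\frac\rho2\qquad(k\to\infty).$$

For these operations and costs, no algorithm improves the factor in (1) by more than $4+O(1/\rho)$, even for functions of one variable.

For arithmetic programs we obtain a weaker rate. Apply Theorem 4(2) with $n=1$ and $k$ of order $(\rho/\log\rho)^{1/7}$. Then $t(F)=O(k\rho)$ and $t(F')\geqslant k^2\rho/2$. So for polynomials in one variable the ratio can be at least a constant times $(\mu/\log\mu)^{1/7}$. We do not know the best exponent here.

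### 2. Sparse and dense polynomials

Let

$$F=\sum_{j=1}^T\sigma_jx^{a_j},\qquad x^{a_j}=x_1^{a_{j1}}\cdots x_n^{a_{jn}}.$$

This is $F_\theta$ for a graph with $T$ outputs and no inner nodes. By (8),

$$\pi(\partial DF/\partial a_{jl})=\sigma_jx^{a_j}e_l .$$

These $nT$ vectors are independent when the $\sigma_j$ are non-zero and the $a_j$ are distinct. Theorem 2 and term-by-term summation give

$$A(F')=n(T-1)$$

for all admissible parameters outside a hypersurface. As in the remark, these include polynomials with rational coefficients. For such a function, no addition can be saved by computing the partial derivatives together rather than separately.

Now take $n=1$, fix the exponents at $0,1,\ldots,d$, and put $G_\theta=F_\theta=\sum_{j=0}^d\sigma_jx^j$. Then $\pi(\partial G_\theta/\partial\sigma_j)=x^j$, so $\kappa=d+1$ everywhere. Apply Theorem 2, choose a grid point as in the remark, and clear the denominator.

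We obtain, for every $d\geqslant2$, *a polynomial of degree $d$ with integer coefficients of $O(d^3\log d)$ bits that requires $d$ additions and subtractions*, however many multiplications, divisions and powers are used. Horner's rule attains this number. This replaces the order $\sqrt d$ of [3] by the exact value.

### 3. Second derivatives

Let $n\geqslant2$ and $k\geqslant1$. The largest value of $A(F''u)$, over all $F$ with $A(F)\leqslant k$ and all fixed directions $u$, has order $k(n+k)$.

For the upper bound, note that (3)–(4) contain $O(E)$ operations of all kinds. Differentiating them in the direction $u$, as in [1], multiplies this number by a constant.

For the lower bound, take $F=x_n\tilde F(x_1,\ldots,x_{n-1})$, with $\tilde F$ from Theorem 4(2), and $u=e_n$. Then $F''u=(\tilde F',0)$, so

$$A(F''u)\geqslant(n-1)k+\frac{k(k+1)}2\geqslant\frac{k(n+k)}2 .$$

### 4. Optimal control problems

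Consider, as in the last example of [1], a process with a fixed initial state and a control $u\in\mathbb R^n$ shared by all stages:

$$z_{t+1}=\varphi_t(z_t,u)\in\mathbb R^m,\quad t=0,\ldots,N-1,\qquad f(u)=\varphi(z_N).$$

Take $z_0=\mathbf 1$. Let each component of each $\varphi_t$ have the form $1-\sigma+\sigma z^{\alpha}u^{\beta}$, with its own coefficient and exponent vectors, and let $\varphi$ be a monomial. The value of $f$ then takes $Nm$ additions.

The corresponding graph is proper and has $Nmn+(N-1)m^2+m$ edges. By Theorem 3, for admissible parameters outside a hypersurface,

$$A(f')=Nmn+(N-1)m^2+m-n .$$

Over a long horizon the gradient therefore needs about $m+n$ times as many additions as the process itself. The conjugate system, which is (4) for this graph, attains the minimum exactly.
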